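# A Short Analysis of Lloyd-Type Methods for the *k*-Means Problem

Claude

*Autonomous unpublished manuscript*

Ostrovsky, Rabani, Schulman and Swamy proved that on ε-separated data, random seeding, greedy deletion and one ball-*k*-means step find a $(1+O(\epsilon^2))$-optimal *k*-means clustering in time $O(nkd+k^3d)$. We give a short, self-contained proof of their theorem, for the same algorithm and with the same approximation ratio. The central observation is that the deletion phase keeps the cost within an absolute constant of the optimum, because each Lloyd step repairs the loss caused by the preceding deletion. The proof also raises the admissible value of $\epsilon$ from $6\cdot10^{-7}$ to $1/400$, and lowers the failure probability from $O(\sqrt\epsilon)$ to $(132\epsilon)^k$.

Additional Key Words and Phrases: Clustering, adaptive sampling, reverse greedy, approximation algorithms

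## 1. INTRODUCTION

*Overview.* Lloyd's method can stop at a very poor local optimum, so any guarantee for it must say how it is started. Ostrovsky et al. [2012], henceforth ORSS, gave such a guarantee for data on which $k$ centers do much better than $k-1$. Their algorithm samples $O(k)$ points and collapses the data to the centroids of the resulting Voronoi cells. It then alternates greedy deletions with Lloyd steps until $k$ centers remain, and finishes with a ball-*k*-means step. Their main result, Theorem 4.15, says that for small $\epsilon$ this takes time $O(nkd+k^3d)$ and achieves ratio $\frac{1-\epsilon^2}{1-37\epsilon^2}$ with probability $1-O(\sqrt\epsilon)$.

Their proof draws on sixteen lemmas. Ours uses four elementary facts and five short lemmas, and takes no result about clustering on trust. There are three simplifications.

(a) ORSS control the deletion phase by a geometric invariant, which requires determining which centers can be deleted and how far Voronoi cells reach (their Lemmas 4.7–4.9). We track only the cost. Deleting a center from a cheap solution leaves a fairly cheap one. By separation, a fairly cheap solution has a center near every optimal center. A Lloyd step from any such solution, however many centers it has, is cheap again.

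(b) ORSS prove that the collapsed instance is itself separated, and compare its optimal centers with those of the input (their Lemmas 4.11 and 4.12). We need neither fact. Our bound for a Lloyd step holds for *every* point set, always measured against the optimal centers of the input. One lemma therefore handles both the collapse and the later Lloyd steps.

(c) We analyze the sampling only until it has come near every optimal center. One estimate and a union bound suffice, with no separate treatment of the first two samples and no martingale inequality.

The approximation scheme of ORSS (their Theorem 4.16) also follows quickly, and we include it in Section 3.4.

*Literature and Problem Formulation.* The input is a set $X$ of $n$ points in $\mathbb R^d$ and an integer $k$ with $2\le k\le n$. The *cost* of a set of centers $C$ is $\sum_{x\in X}d(x,C)^2$, where $d(x,C)=\min_{c\in C}\|x-c\|$. The least cost of $k$ centers is denoted $\Delta_k^2(X)$. A *Lloyd step* moves each center to the centroid of the points in its Voronoi cell.

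The other routes that we know to a comparable guarantee rest on a general-purpose approximation algorithm. Awasthi and Sheffet [2012], simplifying Kumar and Kannan [2010], obtain ratio $1+O(\epsilon)$ in our notation. They use a singular value decomposition and a constant-factor *k*-means algorithm as a black box. One can also apply the ball-*k*-means step to the output of a fast constant-factor algorithm, but the difficulty then lies in that algorithm. Sampling $O(k)$ centers gives a constant factor on all inputs [Aggarwal et al. 2009; Wei 2016]. Doing so with exactly $k$ centers takes further machinery, such as LP-based methods [Aggarwal et al. 2009] or local search [Lattanzi and Sohler 2019; Choo et al. 2020]. Greedy deletion alone does not give a constant factor for metric *k*-median [Chrobak et al. 2006].

Several of our ingredients are borrowed. Inequality (3) is essentially Lemma 2.1 of Chrobak et al. [2006], who also use it to bound the price of a deletion. Inequality (4) and the principle behind Lemma 2.2 are in ORSS. The pointwise estimate in Lemma 2.3 appears, for the input and the sampled centers, inside their proof of Lemma 4.11. Lemma 3.1 uses their cluster cores with the strategy of Aggarwal et al. [2009], in which samples make progress for as long as the cost is high. Rozhoň [2026] gives a related count of wasted samples. Lemma 3.3 is the argument of ORSS in condensed form. Our contribution is the cost invariant of Lemma 3.2, which shows that these ingredients are enough.

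## 2. PRELIMINARIES

For a finite multiset $Y$, let $\mathrm{ctr}(Y)$ be its centroid, and put
$$\Phi(Y,C)=\Big(\sum_{y\in Y}d(y,C)^2\Big)^{1/2}.$$
Write $\pi_C(y)$ for a member of $C$ nearest to $y$, with ties broken by any fixed rule. The *cell* of $z\in C$ in $Y$ is $\{y\in Y:\pi_C(y)=z\}$.

Fix an optimal clustering $X_1,\dots,X_k$ with centers $C^*=\{c_1,\dots,c_k\}$. Thus $c_i=\mathrm{ctr}(X_i)$, and $c_i$ is a nearest center for each point of $X_i$. Put
$$\Delta=\Delta_k(X),\qquad n_i=|X_i|,\qquad r_i^2=\frac1{n_i}\sum_{x\in X_i}\|x-c_i\|^2,\qquad D_i=\min_{j\ne i}\|c_i-c_j\|,$$
so that $\Delta^2=\sum_i n_ir_i^2$. Throughout, $0<\epsilon\le1/400$ and $X$ is *ε-separated*, meaning that $\Delta_k^2(X)\le\epsilon^2\Delta_{k-1}^2(X)$. In particular, $k-1$ centers cannot be optimal, so all $n_i$ and $D_i$ are positive. Set $\tau=11\epsilon<1/36$.

We need four elementary facts. First, expanding the square gives, for any point $z$,
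$$\sum_{y\in Y}\|y-z\|^2=\sum_{y\in Y}\|y-\mathrm{ctr}(Y)\|^2+|Y|\,\|\mathrm{ctr}(Y)-z\|^2. \tag{1}$$

Second, suppose that $Y'$ arises by moving each $y\in Y$ to a point $y'$. Since $d(\cdot,C)$ is 1-Lipschitz, the triangle inequality in $\ell_2$ gives
$$|\Phi(Y,C)-\Phi(Y',C)|\le\Big(\sum_{y\in Y}\|y-y'\|^2\Big)^{1/2}. \tag{2}$$
We call the right side the *displacement* of the move. For $W\subseteq X$, let $W^*$ be the multiset obtained by moving the points of each $W\cap X_i$ to $c_i$. This move has displacement at most $\Delta$.

Third, for any point $y$ and sets of centers $A,B$,
$$\|y-\pi_B(\pi_A(y))\|\le d(y,A)+d(\pi_A(y),B)\le 2d(y,A)+d(y,B). \tag{3}$$

Fourth, reassigning $X_i$ to the nearest other optimal center shows, by (1), that $\Delta_{k-1}^2(X)\le\Delta^2+n_iD_i^2$. Separation then gives
$$\Delta^2\le\frac{\epsilon^2}{1-\epsilon^2}\,n_iD_i^2\qquad\text{for every } i. \tag{4}$$

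*Definition 2.1.* A collection $C$ of centers is *accurate* if $d(c_i,C)<D_i/10$ for every $i$.

The balls of radius $D_i/10$ around the $c_i$ are disjoint, so an accurate collection has at least $k$ members. The next two lemmas say that low cost implies accuracy, and that accuracy implies low cost after a Lloyd step.

LEMMA 2.2. *If $\Phi(X^*,C)\le\Delta/\tau$, then $C$ is accurate.*

PROOF. For every $i$, (4) gives
$$n_i\,d(c_i,C)^2\le\Phi(X^*,C)^2\le\frac{\Delta^2}{121\epsilon^2}\le\frac{n_iD_i^2}{121(1-\epsilon^2)}<\frac{n_iD_i^2}{100}.\qquad\square$$

LEMMA 2.3. *Let $C$ be accurate and let $Y$ be any finite multiset in $\mathbb R^d$. Form $\bar Y$ by moving each $y\in Y$ to the centroid $\bar y$ of its cell in $Y$ with respect to $C$. Then the displacement of this move and $\Phi(\bar Y,C^*)$ are both at most $4\,\Phi(Y,C^*)$.*

PROOF. Label each $y$ with the optimal center $\ell(y)=\pi_{C^*}(\pi_C(y))$. Let $a=d(y,C^*)=\|y-c_i\|$ and $t=\|y-\ell(y)\|$. We claim that $t\le4a$. This is clear if $\ell(y)=c_i$. Otherwise $D_i\le a+t$, so (3) and accuracy give
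$$t\le2d(y,C)+a\le2\Big(a+\frac{a+t}{10}\Big)+a,$$
which rearranges to $t\le4a$. The label is constant on each cell, so applying (1) to each nonempty cell gives
$$\sum_y\|y-\bar y\|^2+\sum_y\|\bar y-\ell(y)\|^2=\sum_y\|y-\ell(y)\|^2\le16\,\Phi(Y,C^*)^2.$$
The first sum is the squared displacement, and the second is at least $\Phi(\bar Y,C^*)^2$. $\square$

## 3. THE *k*-MEANS PROBLEM

The algorithm of ORSS has two stages. Stage I finds $k$ accurate centers, and stage II turns them into a near-optimal solution. We describe and analyze the procedures one at a time, and combine them in Section 3.3.

### 3.1. Seeding in Stage I

#### 3.1.1. Sampling

Fix an integer $N\ge2k+2$. Start with a pair $S=\{x,y\}\subseteq X$, drawn with probability proportional to $\|x-y\|^2$. Then repeatedly add to $S$ a point $x\in X$ drawn with probability proportional to $d(x,S)^2$, until $|S|=N$ or $S=X$. Apart from the first pair, whose distribution plays no role below, this is also the rule of Arthur and Vassilvitskii [2007].

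*Running Time.* To draw the pair, choose $x$ with probability proportional to $\sum_{y\in X}\|x-y\|^2$, and then choose $y$ given $x$. By (1), all these sums can be computed in time $O(nd)$. Updating the distances $d(x,S)$ takes time $O(nd)$ per draw, for a total of $O(nNd)$.

*Analysis.* While the sample is inaccurate, its cost is much larger than $\Delta^2$. By (2), we may then estimate the sampling probabilities as though every point sat at its optimal center.

LEMMA 3.1. *The final set $S$ is accurate with probability at least $1-(12\tau)^k$.*

PROOF. Let the *core* of $X_i$ be $\{x\in X_i:\|x-c_i\|^2\le r_i^2/\tau\}$. By Markov's inequality, it omits at most $\tau n_i$ points of $X_i$. Call a draw *productive* if it lands in a core containing no earlier sample. Call it *wasted* if it is unproductive and the earlier samples form an inaccurate set.

Consider a draw after the second, and suppose that the set $T$ of earlier samples is inaccurate. Put $G=\Phi(X^*,T)$, so that $\Delta<\tau G$ by Lemma 2.2. Let $W$ consist of the points of $X$ whose draw would be unproductive. A cluster whose core meets $T$ contributes at most $n_ir_i^2/\tau$ to $\Phi(W^*,T)^2$. Any other cluster contributes at most $\tau n_i\,d(c_i,T)^2$. Hence
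$$\Phi(W^*,T)^2\le\Delta^2/\tau+\tau G^2\le2\tau G^2.$$
By (2), and since $\tau<1/36$, the draw is unproductive with probability
$$\frac{\Phi(W,T)^2}{\Phi(X,T)^2}\le\Big(\frac{\sqrt{2\tau}\,G+\Delta}{G-\Delta}\Big)^2\le\tau\Big(\frac{\sqrt2+\sqrt\tau}{1-\tau}\Big)^2\le3\tau.$$
So, given any history, each draw after the second is wasted with probability at most $3\tau$.

Suppose that the final $S$ is inaccurate. Then so are all its subsets. Also, all $N$ draws were made, because $X$ is accurate by Lemma 2.2 (as $\Phi(X^*,X)\le\Delta$). At most $k$ draws are productive, so some $k$ of the draws numbered $3,\dots,2k+2$ were wasted. This has probability at most $\binom{2k}{k}(3\tau)^k\le(12\tau)^k$. $\square$

#### 3.1.2. Greedy Deletion

Form the multiset $Y$ by moving each point of $X$ to the centroid of its cell with respect to $S$. Let $C$ be the list of these $|S|$ centroids. While $C$ has more than $k$ entries, do the following.

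A1. Delete the entry of $C$ whose removal leaves $\Phi(Y,C)$ smallest.

A2. Move each remaining center to the centroid of its cell in $Y$.

A center with an empty cell stays where it is, and coincident centers count as separate entries.

*Running Time.* Forming $Y$ takes time $O(nNd)$, and we store it as at most $N$ weighted points. The nearest and second-nearest centers of these points determine the prices of all deletions. An iteration therefore takes time $O(N^2d)$, and the loop takes $O(N^3d)$.

*Analysis.* We show that $\Phi(Y,C)$ is at most $24\Delta$ after each deletion, and that the next Lloyd step brings it back to at most $16\Delta$.

LEMMA 3.2. *If $S$ is accurate, the procedure returns an accurate list $\hat C$ of $k$ centers with $\Phi(X,\hat C)\le20\Delta$.*

PROOF. Apply Lemma 2.3 to the points $X$ and centers $S$. It shows that the move from $X$ to $Y$ has displacement at most $4\Delta$, and that $\Phi(Y,C^*)\le4\Delta$. By (2), every $C$ satisfies
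$$\Phi(X^*,C)\le\Phi(X,C)+\Delta\le\Phi(Y,C)+5\Delta.$$
Since $29<1/\tau$, Lemma 2.2 gives
$$\Phi(Y,C)\le24\Delta\quad\Longrightarrow\quad C\text{ is accurate}. \tag{5}$$
It is therefore enough to show that the loop maintains
$$\Phi(Y,C)\le16\Delta. \tag{$*$}$$

Initially $\Phi(Y,C)=0$. Suppose that $(*)$ holds and that $C$ has more than $k$ entries. Let $K=\{\pi_C(c_1),\dots,\pi_C(c_k)\}$. By (3), $d(y,K)\le2d(y,C^*)+d(y,C)$ for every $y$, so
$$\Phi(Y,K)\le2\Phi(Y,C^*)+\Phi(Y,C)\le24\Delta.$$
Some entry of $C$ can be deleted without touching $K$. The greedy choice in A1 does at least as well, so it leaves $\Phi(Y,C)\le24\Delta$. By (5), the remaining centers are accurate. Lemma 2.3 now shows that after A2 we have $\Phi(Y,C)\le4\Phi(Y,C^*)\le16\Delta$. $\square$

### 3.2. The Ball-*k*-Means Step in Stage II

Given centers $\hat C=\{\hat c_1,\dots,\hat c_k\}$, let $B_i$ be the set of points of $X$ within distance $\frac13\min_{j\ne i}\|\hat c_i-\hat c_j\|$ of $\hat c_i$. Return the centers $\bar c_i=\mathrm{ctr}(B_i)$. This step, which ORSS adopted from Effros and Schulman [2004], takes time $O(nkd)$.

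LEMMA 3.3. *If $\hat C$ is accurate, the returned centers have cost at most $\frac{1-\epsilon^2}{1-37\epsilon^2}\Delta^2$.*

PROOF. Number the centers so that $\|\hat c_i-c_i\|<D_i/10$. For $j\ne i$, the distance $\|\hat c_i-\hat c_j\|$ lies between $\frac45$ and $\frac65$ times $\|c_i-c_j\|$. So the radius defining $B_i$ lies between $\frac4{15}D_i$ and $\frac25D_i$. Every point of $B_i$ is thus at distance less than $D_i/2$ from $c_i$, which gives $B_i\subseteq X_i$. Every point of $X_i\setminus B_i$ is at distance more than $D_i/6$ from $c_i$. If $p=|X_i\setminus B_i|/n_i$, it follows that $pn_iD_i^2/36\le\Delta^2$, and (4) gives $p\le36\epsilon^2/(1-\epsilon^2)$.

Let $w(x)=p$ on $B_i$ and $w(x)=p-1$ on $X_i\setminus B_i$. Since the vectors $x-c_i$ sum to zero over $X_i$,
$$(1-p)n_i(\bar c_i-c_i)=\sum_{x\in X_i}w(x)(x-c_i).$$
We have $\sum_xw(x)^2=p(1-p)n_i$, so Cauchy–Schwarz gives $\|\bar c_i-c_i\|^2\le\frac p{1-p}r_i^2$. By (1),
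$$\sum_{x\in X_i}\|x-\bar c_i\|^2\le\frac{n_ir_i^2}{1-p}\le\frac{1-\epsilon^2}{1-37\epsilon^2}\,n_ir_i^2.$$
Summing over $i$ finishes the proof. $\square$

### 3.3. The Linear-Time Algorithm

The complete algorithm runs the sampling, the greedy deletion and the ball-*k*-means step, in that order. Lemmas 3.1, 3.2 and 3.3, applied in the same order, prove the main theorem.

THEOREM 3.4. *Let $X$ be ε-separated with $0<\epsilon\le1/400$, and let $N\ge2k+2$. With probability at least $1-(132\epsilon)^k$, the algorithm returns $k$ centers of cost at most*
$$\frac{1-\epsilon^2}{1-37\epsilon^2}\,\Delta_k^2(X).$$
*Its running time is $O(nNd+N^3d)$, which is $O(nkd+k^3d)$ when $N=O(k)$.*

ORSS take $N=\frac{2k}{1-5\sqrt\epsilon}+\frac{2\ln(2/\sqrt\epsilon)}{(1-5\sqrt\epsilon)^2}$, which exceeds $2k+2$ and is $O(k)$ for fixed $\epsilon$. Since $k\ge2$, our failure probability is $O(\epsilon^2)$. Theorem 3.4 therefore contains their Theorem 4.15. With $N=2k+2$, neither the algorithm nor its running time depends on $\epsilon$.

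### 3.4. An Approximation Scheme for Fixed *k*

To obtain ratio $1+\omega$, we replace stage II by centroid sampling, an idea of Inaba et al. [1994] that is also used by Kumar et al. [2004] and by ORSS. Let $m=\lceil2/\omega\rceil$.

(1) Run stage I with $N=2k+2$ to obtain $\hat C$, and put $R_i=\{x\in X:\|x-\hat c_i\|\le2d(x,\hat C)\}$.

(2) In one *trial*, take as the $i$th center the mean of $m$ independent uniform samples from $R_i$, for each $i$. Return the best of $2^{km+2}$ independent trials.

THEOREM 3.5. *Let $X$ be ε-separated with $0<\epsilon\le1/400$, and let $0<\omega\le1$. This algorithm takes time $2^{O(k/\omega)}nd$ and, with probability at least $3/4$, returns centers of cost at most $(1+\omega)\Delta_k^2(X)$.*

PROOF. Each trial takes time $O(kmd+nkd)$, which gives the time bound. With probability at least $8/9$, the conclusion of Lemma 3.2 holds. Assume that it does, and number $\hat C$ as in Lemma 3.3.

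Let $x\in X_i$ and $j\ne i$, and put $b=\|x-c_j\|\ge\|x-c_i\|$. Then $D_i,D_j\le2b$, so $\|x-\hat c_i\|\le\frac65b$ and $\|x-\hat c_j\|\ge\frac45b$. Hence $X_i\subseteq R_i$. A point $x\in R_i\setminus X_i$ has $\|x-c_i\|\ge D_i/2$, and so $d(x,\hat C)\ge\frac12\|x-\hat c_i\|\ge D_i/5$. There are at most $25(20\Delta)^2/D_i^2$ such points, which is less than $n_i$ by (4). Thus $X_i$ makes up at least half of $R_i$.

In a given trial, with probability at least $2^{-km}$, every sample from every $R_i$ lies in $X_i$. Conditioned on this, the samples are independent and uniform in their clusters, so the $i$th mean has expected squared distance $r_i^2/m$ from $c_i$. By (1), assigning each $X_i$ to its sample mean costs $\Delta^2$ plus a nonnegative excess of expectation $\Delta^2/m\le\omega\Delta^2/2$. Markov's inequality shows that each trial succeeds with probability at least $2^{-km-1}$. The overall success probability is at least $\frac89(1-e^{-2})>\frac34$. $\square$

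## 4. CONCLUSIONS AND DISCUSSION

The proof shows what the Lloyd steps inside the deletion loop accomplish. Inequality (3) bounds the loss from one deletion on any input, but such losses could accumulate. On separated data, each Lloyd step restores a bound that does not depend on earlier iterations.

Apart from excluding empty clusters and coincident centers, separation entered only through (4). That inequality says that reassigning one optimal cluster to another optimal center, without moving any center, multiplies the cost by at least $1/\epsilon^2$. Both theorems therefore hold under this weaker hypothesis, which is the weak deletion stability of Awasthi et al. [2010] with a large parameter. We have not optimized the constant $1/400$, and the argument does not address $\epsilon$ close to 1.
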